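# The Cost of Learning Optional Output Tier-Based Strictly Local Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how hard it is to learn a long-distance phonological process that applies probabilistically over an unknown tier. There are $n$ symbols, the relevant context lies within $L$ symbols of the target, and contexts have an arbitrary distribution. For each fixed $k$, we learn stochastic Output Tier-based Strictly $k$-Local processes to error $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)\cdot n^{O(1+(L/\log n)^{1/3})}$. For $\varepsilon=1/n$ and $3200\log n\le L\le(\log n)^{3/2}$, this exponent is optimal up to a constant factor among statistical query learners, even when $k=2$ and the only probabilities are $0$, $1/2$ and $1$. Such learners therefore have polynomial cost exactly when $L=O(\log n)$. A learner of any kind that ran in polynomial time for all $L$ would give circuits of size $2^{O(m^{6/7})}$ for the $m$-dimensional noisy parity problem. The same holds for learners of unrestricted probabilistic decision lists.

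## 1 Introduction

We ask whether a hidden tier can still be handled efficiently when the process that uses it is optional. In an Output Tier-based Strictly $k$-Local (OTSL$_k$) function, what is written for an input symbol is determined by the last $k-1$ output symbols belonging to a designated set, the tier (Heinz et al., 2011; Burness and McMullin, 2019). In the stochastic version studied here, those symbols determine only the probability of each outcome.

Variation of this kind is common. The Hungarian stem *hotel* takes both the back dative suffix *-nak* and the front one *-nek*, and the rates at which such stems take each suffix depend on their last vowels (Hayes and Londe, 2006). A learner must estimate these rates without being told which segments to ignore.

Burness and McMullin (2019) showed how to find the tier of a total, obligatory OTSL$_2$ function. Their learner begins with every symbol on the tier, and discards a symbol on seeing one input treated in two ways after it. Later work made this faster and extended it to several independent tiers (Burness and McMullin, 2021a,b). When a process is optional, however, two different outcomes are no evidence against a symbol. Tier learners for gradient or exceptionful data exist (Gouskova and Gallagher, 2020; Mayer, 2021; Belth, 2024), but their support is chiefly experimental.

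Since all $2^n$ tiers over $n$ symbols can be tried in turn, the issue is how the cost of learning grows with $n$. We find that it is governed by the distance $L$ that the process spans. For fixed $k$ and arbitrary distributions of contexts, we prove the following.

1. Stochastic OTSL$_k$ processes are learnable to error $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)\cdot n^{O(1+(L/\log n)^{1/3})}$ (Theorem 1). If each outcome of each input symbol has at most two possible probabilities, polynomial time suffices at every distance (Proposition 1).
2. With three probabilities, a learner that works from estimated frequencies (statistical queries) needs cost $n^{\Omega((L/\log n)^{1/3})}$. This is unconditional, and holds for $k=2$, $\varepsilon=1/n$ and $3200\log n\le L\le(\log n)^{3/2}$ (Theorem 2).
3. A learner of any kind running in time $\mathrm{poly}(n,L,1/\varepsilon)$ would give circuits of size $2^{O(m^{6/7})}$ for noisy parity in dimension $m$ (Theorem 3). The best bound we know for that problem is $2^{O(m/\log m)}$ (Blum et al., 2003).

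The third result also applies to the probabilistic decision lists of Kearns and Schapire (1994). Their algorithm requires the probabilities to move steadily closer to a fixed value along the list. Corollary 2 shows that some restriction is necessary, unless noisy parity has such circuits.

The closest hardness results we know concern probabilistic automata (Kearns et al., 1994) and halfspaces whose noise rate may be an arbitrary function of the example (Chen et al., 2020; Diakonikolas et al., 2022). Our hard data come exactly from a model with one probability per tier symbol. That model is easy to learn if the tier is known, and also if the process is obligatory.

Section 2 fixes notation and Section 3 defines the processes. Section 4 proves two opposing properties: dependence on a tier always leaves a statistical trace, and the trace can be extremely faint. Section 5 derives the algorithm and the lower bounds. Section 6 discusses their scope and Section 7 concludes.

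## 2 Preliminaries

### 2.1 Strings and tiers

The input alphabet $\Sigma$ and output alphabet $\Delta$ each have at most $n$ symbols, where $n\ge2$. For a tier $\Theta\subseteq\Delta$, the string $\mathtt{Suff}^{k-1}_\Theta(w)$ consists of the last $k-1$ symbols of $w$ that lie in $\Theta$, or all of them if there are fewer. We write $[E]$ for the indicator of a condition $E$. Logarithms are to base 2. The window size $k\ge2$ is a constant throughout.

### 2.2 Polynomials and characters

For strings $z$ of a fixed length, a *monomial* of degree $d$ is a product of $d$ indicators $[z_j=a]$. A *polynomial* is a real linear combination of monomials, and its *weight* is the sum of the absolute values of its coefficients. We use two facts about quantum query algorithms, solely to show that a certain polynomial exists.

**Fact 1.** (Dürr and Høyer, 1996) *The position of the minimum in a table of $t$ entries can be found with $O(\sqrt t)$ quantum queries, with any fixed positive error probability.*

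**Fact 2.** (Beals et al., 2001; Aaronson and Shi, 2004) *If a quantum algorithm makes $T$ queries to $z$, the probability of each of its outputs is a polynomial of degree at most $2T$ in the indicators $[z_j=a]$.*

For $u=(u_j)_j$ with $u_j\in\mathbb F_2^{\ell_j}$, a *character* is a function $\chi_\beta(u)=(-1)^{\sum_j\beta_j\cdot u_j}$. Its *support* is $\{j:\beta_j\ne0\}$. Every real function of $u$ is a unique linear combination of characters. The sum of the absolute values of the coefficients is its *spectral norm*, which is submultiplicative.

### 2.3 Noisy parity

Fix a noise rate $0<\eta<1/2$ and put $\theta=1-2\eta$. A *parity sample* for a secret $s\in\mathbb F_2^m$ is a pair $(\varphi,\varphi(s)+e)$. Here $\varphi$ is a uniformly random linear functional, and the independent bit $e$ equals 1 with probability $\eta$. In a *null sample*, the second component is an independent uniform bit.

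A *distinguisher* in dimension $m$ is a randomized circuit that reads independent samples. It must accept parity samples with probability at least $0.6$ for every secret, and null samples with probability at most $0.1$.

## 3 Stochastic Output Tier-based Strictly Local processes

**Definition 1.** (Stochastic OTSL$_k$ process) *A process consists of a tier $\Theta\subseteq\Delta$ and a distribution $p(\cdot\mid t,\sigma)$ on $\Delta$ for each state $t\in\Theta^{\le k-1}$ and each $\sigma\in\Sigma$. Having written $w$, it responds to the input symbol $\sigma$ by writing $y$ with probability*
$$p(y\mid w,\sigma)=p\big(y\mid\mathtt{Suff}^{k-1}_\Theta(w),\sigma\big).$$

If every probability is 0 or 1, the process computes a symbol-by-symbol OTSL$_k$ function.

**Definition 2.** (Source) *A source of span $L$ consists of a process and an arbitrary distribution on pairs $(w,\sigma)\in\Delta^{\le L}\times\Sigma$. It emits observations $(w,\sigma,y)$, where $y$ is drawn from $p(\cdot\mid w,\sigma)$. We call $w$ the history and $y$ the outcome.*

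**Remark 1.** Pairs of underlying and surface forms supply observations. Suppose words have length at most $N$, and that discarding all but the last $L$ output symbols never changes a probability on these words, as is automatic for $L=N$. Choose a uniform position in $1,\dots,N$ and record the last $L$ output symbols before it, its input symbol and its output symbol. Use a dummy symbol past the end of the word. This is a source of span $L$. By coupling the positions in order, expected total variation error $\varepsilon/N$ on this source gives error at most $\varepsilon$ on whole surface forms.

Conversely, the sources in our lower bounds have a single alternating input symbol "?", and all other input symbols surface faithfully. An observation is then simply the word pair $(w?,\,wy)$.

## 4 Useful properties of stochastic OTSL processes

### 4.1 Dependence on a tier leaves a trace

Write a history backwards and pad it with the boundary symbol $\rtimes$ to length $L'=L+k-1$. Call the result $z$. If $\rtimes$ is counted as a tier symbol, the state is specified by the tuple $\mathrm{st}(z)$ of the first $k-1$ tier symbols of $z$.

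The following lemma adapts the trade-off between degree and weight that Klivans and Servedio (2006) proved for decision lists.

**Lemma 1.** (Witness polynomial) *There is a constant $c$, depending only on $k$, with the following property. For every tier, every assignment $\mathrm{sg}$ of signs $\pm1$ to tuples of tier symbols, and every integer $d\ge1$, some polynomial $g$ satisfies*
$$\mathrm{sg}(\mathrm{st}(z))\,g(z)\ge1$$
*for all padded histories $z$. It has degree at most $cd$ and weight at most $W=2^{c(L/d^2+d\log(nL))}$.*

*Proof.* Cut the positions into $b=\lceil L'/d^2\rceil$ consecutive blocks of length at most $d^2$. For each $i=(i_1,\dots,i_{k-1})\in\{1,\dots,b\}^{k-1}$, consider the following quantum algorithm.

At stage $j$, it searches block $i_j$ for the first tier symbol lying after the position found at stage $j-1$ (after position 0, if $j=1$). It uses Fact 1 with error probability $1/(10k)$. It then checks that the returned position is such a later position and holds a tier symbol. If any check fails, it outputs 0. Otherwise it outputs the sign of the tuple of symbols found.

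By Fact 2, the expected output $g_i(z)$ is a polynomial of degree $e=O(d)$, and $|g_i|\le1$ on all strings of length $L'$. Eliminate the indicators $[z_j=\rtimes]$ using $\sum_a[z_j=a]=1$. In the resulting multilinear expansion, each coefficient is an alternating sum of at most $2^e$ values of $g_i$. So $g_i$ has weight at most $2^e(nL'+1)^e$.

Fix $z$, and let $i^*$ list the blocks containing its first $k-1$ tier symbols. A nonzero output requires $k-1$ tier symbols at increasing positions. Hence $g_i(z)=0$ unless $i\ge i^*$ in every coordinate. Moreover $\mathrm{sg}(\mathrm{st}(z))\,g_{i^*}(z)\ge0.8$. Put
$$g=2\sum_i(10k)^{\sum_j(b-i_j)}g_i .$$
Relative to the multiplier of $g_{i^*}$, the multipliers of the other $i\ge i^*$ sum to at most $(1-\frac1{10k})^{-(k-1)}-1\le\frac19$. Thus $\mathrm{sg}(\mathrm{st}(z))\,g(z)\ge2(0.8-\frac19)>1$. All the multipliers together sum to $2^{O(b)}$, which gives the weight bound. ∎

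### 4.2 The trace can be cancelled

We now arrange for nearer tier symbols to cancel the low-degree statistics of more distant ones. The idea goes back to Beigel's (1994) lower bound for decision lists; see also Feldman (2008). We need two further features. The construction must prescribe only a few tier symbols per history, and it must tolerate random errors in that prescription.

Fix integers $d\ge2$ and $H\ge1$, and put $B=8d^2$ and $\tau=0.9$. At each *height* $1,\dots,H$, place a positive block and a negative block of $B$ *slots* each. Order these $K=2BH$ slots so that heights never decrease.

For a set $C$ of slots, let $h(C)$ and $\mathrm{sgn}(C)$ be the height and sign of its last slot, with $h(\emptyset)=0$ and $\mathrm{sgn}(\emptyset)=1$. Define
$$b(C)=\mathrm{sgn}(C)\,\tau^{h(C)}.$$
Later, $C$ will be the set of positions that hold tier symbols.

A *measure* is a real function on sets of slots. We write $\|\nu\|_1=\sum_C|\nu(C)|$, and $\delta_C$ for the unit mass at $C$. We write $\nu\equiv\nu'$ if
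$$\sum_{C\supseteq A}\nu(C)=\sum_{C\supseteq A}\nu'(C)\qquad\text{whenever }|A|<d.$$
Equivalently, $\nu$ and $\nu'$ give the same integral to every polynomial of degree below $d$ in the membership indicators.

The next lemma uses interpolation at squares, as in Špalek (2008).

**Lemma 2.** (Interpolation) *Let $C$ be disjoint from a given block. Let $U_v$ be the distribution of the union of $C$ with a uniform $v$-element subset of that block. Then*
$$\delta_C\equiv c_1U_1+\sum_{i=1}^{d-1}c_{8i^2}U_{8i^2},\qquad\text{where }1\le c_1\le2\text{ and }\sum_i|c_{8i^2}|\le\tfrac12 .$$

*Proof.* For $|A|<d$, the $U_v$-probability of containing $A$ is a polynomial in $v$ of degree below $d$. Also $U_0=\delta_C$. We may therefore take the $c_v$ to be the Lagrange coefficients for evaluating at 0 from the $d$ given nodes.

We have $1/c_1=\prod_i(1-\frac1{8i^2})$, which lies between $1-\pi^2/48$ and 1. Further,
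$$|c_{8i^2}|=\frac1{8i^2-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{8i^2-1}\cdot\frac{2\,((d-1)!)^2}{(d-1-i)!\,(d-1+i)!}\le\frac2{7i^2}.$$
These bounds sum to less than $\pi^2/21<1/2$. ∎

Put $\zeta=1.1^{1/B}$. Let $r$ be the least positive integer such that $(2t)^d\zeta^d\le\frac34\zeta^t$ for all $t\ge r$. Then $r=O(d^3\log d)$, independently of $H$.

**Lemma 3.** (Cancellation) *Let $0\le\rho\le1/(100K)$. For each $C$ with $|C|\le r$, let $\mu_C$ be a distribution obtained from $C$ by changing the membership of each slot independently, with probability at most $\rho$. Then there are weights $\omega_C\ge0$ and a measure $\nu^*$ such that*
$$\omega_\emptyset\ge1,\qquad\sum_C\omega_C\le25,\qquad\sum_{|C|\le r}\omega_C\,b\mu_C\equiv\nu^*,\qquad\|\nu^*\|_1\le8\tau^H.$$
*Here $b\mu_C$ is the pointwise product.*

*Proof.* Define $\Phi(C)=\tau^{-h(C)}\zeta^{|C|}$ and the norm $\|\nu\|=\sum_C|\nu(C)|\Phi(C)$.

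*Claim.* Let $h(C)<H$ and $\epsilon=\pm1$. There are weights $\omega'_{C'}\ge0$ on sets of size at most $r$, with total at most $3\Phi(C)$, such that $\epsilon\delta_C+\sum\omega'_{C'}\,b\mu_{C'}$ is equivalent to a measure of norm at most $\frac34\Phi(C)$.

Suppose first that $|C|\ge r$. Take all weights to be zero. By inclusion and exclusion,
$$\delta_C\equiv\sum_{A\subseteq C,\ |A|<d}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\delta_{A'}.$$
There are at most $(2|C|)^d$ terms, each of norm at most $\tau^{-h(C)}\zeta^d$. The claim follows from the choice of $r$.

Suppose next that $|C|<r$. Apply Lemma 2 to the block of sign $-\epsilon$ at height $h(C)+1$. For each slot $j$ in it, give $C'=C\cup\{j\}$ the weight $c_1\tau^{-h(C)-1}/B$. Then
$$\sum\omega'_{C'}\,b\delta_{C'}=-\epsilon c_1U_1,\qquad\sum\omega'_{C'}\le\sum\omega'_{C'}\zeta^{|C'|}\le3\Phi(C).$$
Consequently
$$\epsilon\delta_C+\sum\omega'_{C'}\,b\mu_{C'}\ \equiv\ \epsilon\sum_ic_{8i^2}U_{8i^2}+\sum\omega'_{C'}\,b\,(\mu_{C'}-\delta_{C'}).$$
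The first sum on the right has norm at most $\frac12\tau^{-1}\zeta^B\Phi(C)<0.62\,\Phi(C)$. In the second, $|b|$ cancels the height factor of $\Phi$. Summing over the possible sets of changed slots gives
$$\|b(\mu_{C'}-\delta_{C'})\|\le\zeta^{|C'|}\big(K\rho+(1+\zeta\rho)^K-1\big)\le0.03\,\zeta^{|C'|}.$$
So the second sum has norm at most $0.09\,\Phi(C)$. This proves the claim.

Now start with $\omega_\emptyset=1$ and $\nu_0=b\mu_\emptyset$, for which $\|\nu_0\|\le(1+\zeta\rho)^K\le2$. Given $\nu_i$, set aside its part at height $H$. Apply the claim to each remaining point mass, scaled by its absolute value, and add the resulting weights to $\omega$. This leaves a measure $\nu_{i+1}$ with $\|\nu_{i+1}\|\le\frac34\|\nu_i\|$.

Hence $\sum_i\|\nu_i\|\le8$, and the weights converge to a total of at most $1+3\cdot8$. Let $\nu^*$ be the sum of the parts set aside. The required equivalence holds in the limit. Finally, $\nu^*$ has norm at most 8 and is supported at height $H$, so $\|\nu^*\|_1\le8\tau^H$. ∎

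## 5 Learning stochastic OTSL processes

### 5.1 Learning paradigm

We use distribution-free learning of probabilities, following Kearns and Schapire (1994).

**Definition 3.** (Learner) *A learner is given the alphabets, $L$, $\varepsilon$ and independent observations from a source of span $L$. For every such source, with probability at least $2/3$, it must output a conditional distribution $\hat p$ satisfying*
$$\mathbb E_{w,\sigma}\ \tfrac12\sum_y\big|\hat p(y\mid w,\sigma)-p(y\mid w,\sigma)\big|\le\varepsilon .$$
*Its time bound also bounds the time needed to evaluate $\hat p$.*

The hypothesis need not be tier-based, so our lower bounds do not depend on how grammars are represented.

**Definition 4.** (Statistical query learner; Kearns, 1998) *A statistical query learner sees no observations. It submits functions from observations to $[-1,1]$ and receives their expectations, with arbitrary errors of at most a tolerance $\delta$. Its cost is the larger of $1/\delta$ and the number of queries.*

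By Hoeffding's inequality, such queries can be answered from a number of fresh observations that is polynomial in the cost. If the tier is given, it suffices to estimate the frequency of each outcome in each state.

### 5.2 Learning when the tier is not given

We keep Burness and McMullin's strategy of elimination, with two changes. We eliminate tuples of $k-1$ symbols, and the evidence against a tuple is a correlation.

The learner maintains a set $\mathtt{Live}$ of tuples over $\Delta\cup\{\rtimes\}$, which always contains $\rtimes^{k-1}$. For a padded history $z$, list the position tuples $j_1<\dots<j_{k-1}$ lexicographically. Let $\mathrm{cell}(z)$ be the first of the corresponding symbol tuples that is live, much as in a decision list (Rivest, 1987).

For a live tuple $t$, an input symbol $\sigma$, an outcome $y$ and a monomial $M$, put
$$I=[\mathrm{cell}(z)=t\text{ and the input is }\sigma],\qquad Y=[\text{the outcome is }y],$$
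$$\Gamma(t,\sigma,y,M)=\mathbb E[I]\,\mathbb E[IYM]-\mathbb E[IY]\,\mathbb E[IM].$$
Four queries of tolerance $\delta$, with answers clipped to $[0,1]$, determine $\Gamma$ to within $4\delta$.

> **Algorithm 1** (parameters $d$ and $\delta$)
>
> 1. Let $\mathtt{Live}$ contain every tuple.
> 2. Estimate $\Gamma(t,\sigma,y,M)$ for all live $t$, all $\sigma$ and $y$, and all $M$ of degree at most $cd$.
> 3. If an estimate for some $t\ne\rtimes^{k-1}$ exceeds $4\delta$ in absolute value, remove that $t$ and return to step 2.
> 4. For each live $t$ and each $\sigma$, normalize the estimates of $\mathbb E[IY]$ over $y$, choosing arbitrarily if all are zero. Predict this distribution when the cell is $t$ and the input is $\sigma$.

**Lemma 4.** (Safe removal) *While every tuple of tier symbols is live, $\mathrm{cell}(z)=\mathrm{st}(z)$ whenever $\mathrm{cell}(z)$ consists of tier symbols. Algorithm 1 never removes such a tuple.*

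*Proof.* The positions of $\mathrm{st}(z)$ come first among all position tuples holding only tier symbols, and $\mathrm{st}(z)$ is live. This gives the first statement. For such a cell and a fixed input, the probability of $y$ is therefore constant, so $\Gamma=0$. The second statement follows by induction on the rounds. ∎

**Theorem 1.** *Fix $k$ and let $L_*=\min(L,kn)$. Stochastic OTSL$_k$ processes are learnable from sources of span $L$, by statistical queries or from observations, with cost and time at most*
$$\mathrm{poly}(L,1/\varepsilon)\cdot n^{O(1+(L_*/\log n)^{1/3})}.$$
*For $k=2$, the hypothesis is itself a stochastic OTSL$_2$ process.*

*Proof.* Deleting all but the $k-1$ most recent occurrences of each symbol preserves the state for every tier. We may thus assume $L=L_*$, so that $\log(nL)=O(\log n)$. Run Algorithm 1 with
$$d=\lceil(L/\log n)^{1/3}\rceil,\qquad\delta=\frac{\varepsilon^2}{32\,W\,(n+1)^{2k+2}},$$
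where $W$ comes from Lemma 1. Both $W$ and the number of monomials are $n^{O(d)}$, and there are at most $(n+1)^{k-1}$ rounds. This gives the stated cost and time.

At termination, $|\Gamma|\le8\delta$ for every test. Fix $t,\sigma,y$ with $\mathbb E[I]>0$. Write $p$ for $p(y\mid w,\sigma)$ and $\bar p$ for its mean given $I=1$. Then
$$\Gamma=\mathbb E[I]\cdot\mathbb E[I(p-\bar p)M].$$
The sign of $p-\bar p$ depends only on the true state. Apply Lemma 1 to this sign, treating zero as positive. We obtain
$$\mathbb E\big[I\,|p-\bar p|\big]\le\mathbb E[I(p-\bar p)g]\le8\delta W/\mathbb E[I].$$
The left side is also at most $\mathbb E[I]$, so it is at most $\sqrt{8\delta W}$.

Replacing the means $\bar p$ by the normalized estimates adds at most $2n\delta$ for each pair $(t,\sigma)$, summed over $y$. The total error is therefore at most $(n+1)^{k+1}(\sqrt{8\delta W}+2\delta)\le\varepsilon$.

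When $k=2$, the cell is the most recent live symbol. The live symbols other than $\rtimes$ are then the tier of the hypothesis. ∎

For obligatory processes, and for processes with a single rate of application, distance is no obstacle.

**Proposition 1.** (Two rates) *Fix $k$. Suppose that for each $\sigma$ and $y$, the probability $p(y\mid t,\sigma)$ takes at most two values as $t$ varies. Then the process is learnable by statistical queries in time $\mathrm{poly}(n,L,1/\varepsilon)$.*

*Proof.* Treat each $(\sigma,y)$ separately, and call the two values $\alpha$ and $\alpha'$. Try all guesses $a,a'$ on a grid of mesh $\delta$. For each guess, run the elimination with a different test: remove $t\ne\rtimes^{k-1}$ if the estimates of both $|\mathbb E[I(Y-a)]|$ and $|\mathbb E[I(Y-a')]|$ exceed $2\delta$. In each final cell, predict the guess with the smaller estimate.

Suppose the guesses are within $\delta$ of $\alpha$ and $\alpha'$. As in Lemma 4, no tuple of tier symbols is removed. A final cell that predicts $a$ has $|\mathbb E[I(p-\alpha)]|\le4\delta$. Since $p-\alpha$ never changes sign, $\mathbb E[I|p-a|]\le5\delta$. The same holds for $a'$. This predictor thus has absolute error, and hence squared error, at most $5\delta(n+1)^{k-1}$.

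Keep the predictor with the least estimated squared loss against $Y$ on inputs $\sigma$. This loss differs from squared error against $p$ by a constant, so the chosen predictor has squared error at most $7\delta(n+1)^{k-1}$. Take $\delta$ to be a small enough inverse polynomial, apply Cauchy–Schwarz, and normalize over $y$. ∎

### 5.3 A family of hidden tiers

Both lower bounds use the same family, with $k=2$. Let $n$ be large and let $3200\log n\le L\le(\log n)^{3/2}$. Set
$$d=\Big\lfloor\Big(\frac L{400\log n}\Big)^{1/3}\Big\rfloor,\qquad H=\lceil20d\log n\rceil,\qquad\kappa=\Big\lfloor\frac{\log n}2\Big\rfloor,\qquad m=d\kappa .$$
Take $K$ and $r$ from Section 4.2. Let $q=2^\ell$ be the least power of two that is at least $4K(2K)^{10d}$, and put $\rho=1/q$. Since $2\le d\le(\log n)^{1/6}$, we have $\ell=O(d\log\log n)$ and
$$\tau^H\le n^{-3d},\qquad K\le330\,d^3\log n,\qquad d\,r\,\ell=o(\log n).\tag{1}$$
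In particular $q^r=n^{o(1)}$. All asymptotic estimates are uniform in $L$.

**Histories.** A history has the $K$ slots of Section 4.2, called the *body*, followed by $S$ further slots, called the *shield*. Each proof will choose $S=o(\log n)$, so that $K+S\le L$. Put $\ell_j=\ell$ for body slots and $\ell_j=1$ for shield slots.

Let $\mathbb F$ be the field with $2^\kappa$ elements. Slot $j$ holds a symbol $(j,a_j,v_j)$ with $a_j\in\mathbb F$ and $v_j\in\mathbb F_2^{\ell_j}$. The input symbol is always "?", and the outcomes are two non-tier symbols $+1$ and $-1$. There are $n^{1/2+o(1)}\le n$ symbols in all.

**Tiers.** A secret $s$ is a polynomial over $\mathbb F$ of degree below $d$, which we identify with a vector in $\mathbb F_2^m$. As in Shamir (1979), each slot receives one value of $s$. Fix distinct points $\alpha_j\in\mathbb F$ and surjective $\mathbb F_2$-linear maps $\pi_j:\mathbb F\to\mathbb F_2^{\ell_j}$. The *hidden value* of the symbol $(j,a_j,v_j)$ is
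$$u_j=\pi_j\big(a_j\,s(\alpha_j)\big)+v_j .$$
The tier $\Theta_s$ contains the body symbols with hidden value 0 and the shield symbols with hidden value 1.

For body slots, put $x_j=[u_j=0]$ and $X=\{j:x_j=1\}$. Let $P$ indicate that the shield contains no tier symbol. As a function of $u$, $P$ has spectral norm 1.

**Processes.** We specify a process by its *bias* $f(w)=\mathbb E[y\mid w]$ in each state. Tier symbols in the shield always have bias 0. The body therefore matters only when $P=1$, and then the last slot of $X$ decides the bias.

**Densities.** Densities and unmarked expectations refer to the uniform distribution on histories and outcomes. Under it, $u$ is uniform. Hence $X$ has the distribution $\mu$ that includes each body slot independently with probability $\rho$. Our sources have densities that are functions of the hidden values, in the manner of planted constraint satisfaction (Feldman et al., 2018).

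Call a function of $u$ *wide* if each character in its expansion has at least $d$ slots in its support.

**Lemma 5.** (Orthogonality) *Let $u$ and $u'$ be the hidden values of a uniform history under two different secrets. If $G$ is wide, then $\mathbb E[G(u)G'(u')]=0$ for every function $G'$.*

*Proof.* It suffices to treat characters. Distinct secrets agree at fewer than $d$ points, so they disagree at some slot $j$ in the support of $G$. There $u_j-u'_j$ is a uniformly distributed function of $a_j$. As $v_j$ is uniform too, $u_j$ and $u_j'$ are independent and uniform. The expectation factors over slots, and the factor at $j$ is zero. ∎

A function $F$ of $X$ has the orthogonal expansion
$$F=\sum_AF_A\,\phi_A,\qquad\phi_A=\prod_{j\in A}(x_j-\rho).$$
Note that $x_j-\rho$ is $\rho$ times the sum of the nontrivial characters of $u_j$. So $\phi_A$ has spectral norm at most 1, and all its characters have support exactly $A$. Let $F^{<d}$ be the sum of the terms with $|A|<d$. Then $F-F^{<d}$ is wide.

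**Lemma 6.** (Small low-degree part) *If $F\mu\equiv\nu^*$ and $\|\nu^*\|_1\le8\tau^H$, then $\mathbb E|F^{<d}|\le n^{-2d}$.*

*Proof.* We have $\mathbb E\phi_A^2=(\rho(1-\rho))^{|A|}$ and $\mathbb E|\phi_A|=(2\rho(1-\rho))^{|A|}$. Hence $\mathbb E|F_A\phi_A|=2^{|A|}\,|\mathbb E[F\phi_A]|$. For $|A|<d$, the last expectation equals $\sum_C\nu^*(C)\phi_A(C)$, and $|\phi_A|\le1$. Summing over these $A$ gives at most $(2K)^d\cdot8\tau^H$, which is at most $n^{-2d}$ by (1). ∎

Finally, let $\hat f$ be the bias of a hypothesis with error at most $1/n$. Then $|\hat f-f|$ has mean at most $2/n$ under the source, and so
$$\mathbb E_{\rm source}[y\hat f(w)]\ge\mathbb E_{\rm source}[f^2]-2/n.\tag{2}$$

### 5.4 A lower bound for statistical queries

**Theorem 2.** *Let $n$ be sufficiently large and let $3200\log n\le L\le(\log n)^{3/2}$. Every statistical query learner for stochastic OTSL$_2$ processes with span $L$ and error $1/n$ has cost*
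$$n^{\Omega((L/\log n)^{1/3})}.$$
*This holds even if every probability in the process is $0$, $1/2$ or $1$.*

*Proof.* Take $S=d$, and let $\chi$ be the character that takes the parity of all hidden values in the shield. Apply Lemma 3 with $\mu_C=\delta_C$. Put $\omega_C=0$ for $|C|>r$, and define
$$J(C)=\frac{\rho^r}{50}\cdot\frac{\omega_C\,\tau^{h(C)}}{\mu(C)},\qquad F=\mathrm{sgn}\cdot J .$$
Since $\mu(C)\ge\rho^r/2$ for $|C|\le r$, we have $0\le J\le1$. Also $F\mu=\frac{\rho^r}{50}\sum_C\omega_C\,b\delta_C$, so Lemma 6 applies to $F$.

For a secret $s$, draw histories with density $1+\chi\cdot(J(X)-1)$. This function is nonnegative, has mean 1, and equals $J(X)$ when $P=1$. Give each tier symbol in the body the sign of its slot as its bias, and give the empty state bias 1. Then $f=P\,\mathrm{sgn}(X)$, and only the three stated probabilities occur. The histories with $P=1$ and $X=\emptyset$ show that
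$$\mathbb E_{\rm source}[f^2]\ge2^{-d}\rho^r/50=n^{-o(1)}.\tag{3}$$

The density of observations is $1+G_s+yPF^{<d}$, where
$$G_s=\chi\cdot(J-1)+yP\,(F-F^{<d}).$$
Both $\chi\cdot(J-1)$ and $P(F-F^{<d})$ are wide, and each has mean square at most 1. Thus $\mathbb E G_s^2\le2$, and by Lemma 5 the $2^m$ functions $G_s$ are pairwise orthogonal.

We finish with the argument of Blum et al. (1994). Consider a query $\psi$ and a number $\delta\ge2n^{-2d}$. The expectation of $\psi$ under the source differs from its uniform expectation by at most $|\mathbb E[\psi G_s]|+n^{-2d}$. By Bessel's inequality, this exceeds $\delta$ for at most $8/\delta^2$ secrets.

Suppose the learner has cost at most $2^{m/4}$. Answer each query with its uniform expectation whenever the tolerance permits. Fix the learner's random choices. For all but $8\cdot2^{3m/4}$ secrets, it receives only uniform expectations, and so returns the same $\hat f$.

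The function $y\hat f(w)$ has uniform expectation zero. By (2), (3) and the same counting bound, $\hat f$ is accurate for only $n^{o(1)}$ secrets. Since $2^m\ge n/4$, the learner succeeds on a random secret with probability $o(1)$. Its cost must therefore exceed $2^{m/4}=n^{\Omega(d)}$. ∎

A source of span $L$ also has every larger span, and an OTSL$_2$ process is OTSL$_k$. Theorems 1 and 2 therefore give a threshold.

**Corollary 1.** (Threshold) *Fix $k\ge2$ and a function $L(n)$. Stochastic OTSL$_k$ processes with span $L(n)$ have a statistical query learner of cost $\mathrm{poly}(n,1/\varepsilon)$ if and only if $L(n)=O(\log n)$.*

### 5.5 A lower bound for all efficient learners

To treat arbitrary learners, we must generate a source from parity samples without knowing the secret, and hence without knowing the tier. Our simulation cannot control $X$ exactly. This is why Lemma 3 allows random errors.

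**Lemma 7.** (Noisy characters) *Let $T$ be a set of $d$ unfilled slots in the support of $\chi_\beta$, and suppose the rest of the support has been filled. From one fresh sample, we can efficiently fill $T$ with uniform symbols, independent of those already written, and produce a sign $\xi$. Given all symbols written, $\xi$ has mean $\theta\chi_\beta(u)$ for a parity sample and mean 0 for a null sample.*

*Proof.* Suppose $\beta_j\ne0$, and send $a\in\mathbb F$ to the functional $t\mapsto\beta_j\cdot\pi_j(at)$. This map is linear and injective, so it is a bijection onto the functionals on $\mathbb F$. The map $s\mapsto(s(\alpha_j))_{j\in T}$ is also a linear bijection.

Given a sample $(\varphi,b_0)$, exactly one choice of $(a_j)_{j\in T}$ therefore makes the functional
$$s\mapsto\sum_j\beta_j\cdot\pi_j\big(a_js(\alpha_j)\big)$$
equal to $\varphi$. It can be found by linear algebra, and it is uniform because $\varphi$ is. Choose the $v_j$ for $j\in T$ uniformly, and put $\xi=(-1)^{b_0+\sum_j\beta_j\cdot v_j}$. For a parity sample, $\xi=(-1)^e\chi_\beta(u)$. For a null sample, $\xi$ is an independent uniform sign. ∎

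Let $R$ be the least integer with $(1+\theta)^R\ge q^2$. Let the shield consist of $rR$ *groups* of $d$ slots. Since $R=O(\ell)$, (1) gives $S=drR=o(\log n)$.

For $|C|\le r$, define
$$\mu_C(X)=\frac{\mu(X)}{Z_C}\prod_{j\in C}(1+\theta x_j)^R,$$
where $Z_C\ge1$ is the normalizing constant. Note that $\mu_\emptyset=\mu$ and $Z_\emptyset=1$. Under $\mu_C$ the slots are independent. A slot outside $C$ is present with probability $\rho$, and a slot in $C$ is absent with probability at most $1/(\rho q^2)=\rho$. So Lemma 3 applies to these distributions. Also $\mu_C/\mu\le q^r$.

**Lemma 8.** (Forcing) *For $|C|\le r$, parity samples allow us to generate histories with a density $Q_C$ that equals $Z_C\,\mu_C(X)/\mu(X)$ whenever $P=1$. Moreover $Q_\emptyset=1$.*

*Proof.* Fill the body uniformly. Assign $R$ separate groups to each $j\in C$, and fill the unassigned groups uniformly.

For a group assigned to $j$, let $\chi$ be the parity character of the group. Choose $\beta_j\in\mathbb F_2^\ell$ uniformly. Fill the group by applying Lemma 7 to the character $\chi\cdot\chi_{\beta_j}(u_j)$. If $\xi=-1$, flip the bit $v$ in the group's first slot, which negates $\chi$.

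Given $\beta_j$ and the earlier symbols, the group now has density $1+\theta\chi\,\chi_{\beta_j}(u_j)$. Averaging over $\beta_j$ gives $1+\theta\chi x_j$. The density $Q_C$ is the product of these factors, and every $\chi$ equals 1 when $P=1$. ∎

We can now define the source for a secret $s$. Take the weights $\omega_C$ from Lemma 3, and put $Z=\sum_C\omega_C/Z_C$, so that $1\le Z\le25$. Histories have density
$$Q=\sum_C\frac{\omega_C}{Z_CZ}\,Q_C .$$
Let $\gamma=\theta n^{-1/4}$. Give a tier symbol in body slot $j$ the bias $\gamma\,b(\{j\})$, and give the empty state bias $\gamma$. Then $f=\gamma P\,b(X)$. By Lemma 8, observations have density
$$Q\,(1+yf)=Q+\frac\gamma Z\,yPF,\qquad\text{where }F=\frac{\sum_C\omega_C\,b\mu_C}{\mu}.\tag{4}$$
The component $C=\emptyset$ alone gives
$$\mathbb E_{\rm source}[f^2]\ge\tfrac1{25}\,2^{-S}\mu(\emptyset)\,\gamma^2=n^{-1/2-o(1)}.\tag{5}$$

**Lemma 9.** (Simulation) *There is a randomized circuit of size $\mathrm{poly}(n)$, independent of $s$, that turns parity samples for $s$ into an observation within total variation distance $n^{-d}$ of (4). On null samples, its outcome is uniform and independent of its history.*

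*Proof.* We first approximate $F$ by a wide function of small spectral norm. Let $D=\lceil\log n/(5\log(2K))\rceil$ and
$$F'=\sum_{d\le|A|<D}F_A\phi_A .$$
We have $|F|\le25q^r$. The coefficient $F_A$ is the mean of the iterated difference of $F$ in the coordinates of $A$, so $|F_A|\le2^{|A|}\cdot25q^r$. The spectral norm of $F'$ is therefore at most
$$25q^r(2K)^D=n^{1/5+o(1)}\le n^{1/4}.$$
Since $\mathbb E|\phi_A|\le(2\rho)^{|A|}$, the terms with $|A|\ge D$ have total mean absolute value at most
$$25q^r\sum_{i\ge D}(4K\rho)^i\le50q^r(2K)^{-10dD}\le50q^rn^{-2d}.$$
Together with Lemma 6, this gives $\mathbb E|F-F'|\le n^{-d}$.

Now put $G=\gamma PF'/(\theta\omega_\emptyset)$. This function is wide and has spectral norm at most 1. Write $G=\sum_\beta G_\beta\chi_\beta$. The circuit chooses $C$ with probability $\omega_C/(Z_CZ)$ and proceeds as follows.

- If $C\ne\emptyset$, it generates a history by Lemma 8 and adds a uniform outcome.
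- If $C=\emptyset$, it chooses $\beta$ with probability $|G_\beta|$. It reserves $d$ slots of the support, fills all other slots uniformly, applies Lemma 7, and outputs $y=\mathrm{sign}(G_\beta)\,\xi$. With the remaining probability, it outputs a uniform observation.

On parity samples, the second branch has density $1+\theta yG$. The overall density is thus $Q+\frac\gamma Z\,yPF'$, which is within total variation distance $\frac12n^{-d}$ of (4). On null samples, $y$ is uniform and independent of the history in both branches.

The circuit stores the probabilities of the $n^{o(1)}$ sets $C$ and the at most $K^D=n^{1/5+o(1)}$ coefficients of $F'$, suitably scaled. To choose $\beta$, it chooses $A$, then a uniform nonzero $\beta_j$ for each $j\in A$, and then a uniform character of the shield. Rounding all probabilities to polynomially many bits adds less than $\frac12n^{-d}$ to the distance. ∎

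**Theorem 3.** *Fix $0<\eta<1/2$. Let $n$ be sufficiently large and let $3200\log n\le L\le(\log n)^{3/2}$. Suppose stochastic OTSL$_2$ processes with span $L$ can be learned to error $1/n$ in time $T$. Then noisy parity has a distinguisher of size $\mathrm{poly}(n,T)$ in dimension*
$$m=\Theta\big(L^{1/3}(\log n)^{2/3}\big).$$
*In particular, a learner running in time $\mathrm{poly}(n,L,1/\varepsilon)$ gives distinguishers of size $2^{O(m^{6/7})}$ in every large dimension $m$.*

*Proof.* If $T>2^m$, exhaustive search over secrets already has size $\mathrm{poly}(T)$. So assume $T\le2^m\le n^{d/2}$.

Run the learner on observations from Lemma 9, and let $\hat f$ be the bias of its hypothesis. Stop any computation that exceeds the time bound, and use the value 0 in place of an invalid answer. Generate $\lceil n^{3/2}\rceil$ fresh observations. Accept if the average of $y\hat f(w)$ over them exceeds $n^{-2/3}$.

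On null samples this average has mean zero and variance at most $n^{-3/2}$. By Chebyshev's inequality, we accept with probability $o(1)$.

On parity samples, the observations used are jointly within distance $(n^{d/2}+\lceil n^{3/2}\rceil)\,n^{-d}=o(1)$ of true observations from (4). On true observations the learner succeeds with probability at least $2/3$. In that case (2) and (5) give $y\hat f(w)$ a mean of at least $n^{-1/2-o(1)}$. We therefore accept with probability at least $2/3-o(1)$.

For the last statement, take $L=\lfloor(\log n)^{3/2}\rfloor$. Then $m=\Theta((\log n)^{7/6})$, and $\mathrm{poly}(n)=2^{O(m^{6/7})}$. Intermediate dimensions are handled by padding the secret with zeros and the functionals with random coefficients. ∎

A *probabilistic decision list* is a sequence of Boolean literals, each paired with a probability, followed by a default probability. An example is labelled positive with the probability attached to its first true literal.

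**Corollary 2.** (Probabilistic decision lists) *Suppose the probabilities of such lists on $n$ variables can be learned to mean absolute error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, under every distribution and with any efficiently evaluable hypothesis. Then noisy parity has distinguishers of size $2^{O(m^{6/7})}$ at every fixed noise rate.*

*Proof.* Use one variable per symbol, true when the symbol occurs in the history. Each symbol belongs to a single slot. Listing the symbols of $\Theta_s$ from the last slot to the first therefore expresses the process in (4) as a probabilistic decision list. The proof of Theorem 3 now applies unchanged. ∎

## 6 Discussion

Tiers are meant to make distance irrelevant, since the grammar treats trigger and target as neighbours however far apart they are. Proposition 1 shows that distance is equally harmless to a learner of obligatory processes. Corollary 1 shows that this fails for statistical query learners once rates may vary with the trigger. If noisy parity requires circuits of size $2^{m^{1-o(1)}}$, Theorem 3 excludes polynomial time for all learners at span $(\log n)^{1+a}$, for every fixed $a>0$.

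Variable long-distance processes are known to weaken with distance (Zymet, 2015). Our results suggest that learnability could be one pressure against variation over long spans, but they do not establish this. The bounds are asymptotic, their constants are large, and the hard distributions bear little resemblance to a lexicon. What they show is that a polynomial guarantee for these learners must assume something more, such as short spans, two rates, or a restricted distribution of contexts.

Several questions remain open. The upper and lower exponents are shown to match only up to $L=(\log n)^{3/2}$. For unrestricted spans, Theorem 1 replaces the search through $2^n$ tiers by a factor $2^{O(n^{1/3}(\log n)^{2/3})}$, while our lower bounds are quasipolynomial. The lower bounds use error $1/n$ and say nothing about constant error. Hardness with just three rates is proved only for statistical queries, as Theorem 3 uses a growing number of rates. Finally, for $k\ge3$ the hypothesis of Algorithm 1 need not be based on a single tier.

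## 7 Conclusion

We have given a distribution-free learner for stochastic OTSL$_k$ processes with an unknown tier, for every fixed $k$. It runs in polynomial time when the span is logarithmic in the size of the alphabet, and no statistical query learner has polynomial cost at any larger order of span. A polynomial-time learner for all spans, or for unrestricted probabilistic decision lists, would give circuits of size $2^{O(m^{6/7})}$ for noisy parity. A natural next step is to identify properties of real lexicons that restore polynomial time at long distances.

## References

Scott Aaronson and Yaoyun Shi. 2004. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51(4).

Robert Beals, Harry Buhrman, Richard Cleve, Michele Mosca, and Ronald de Wolf. 2001. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4).

Richard Beigel. 1994. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4.

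Caleb Belth. 2024. A learning-based account of phonological tiers. *Linguistic Inquiry*.

Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

Avrim Blum, Adam Kalai, and Hal Wasserman. 2003. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4).

Phillip Burness and Kevin McMullin. 2019. Efficient learning of Output Tier-based Strictly 2-Local functions. In *Proceedings of the 16th Meeting on the Mathematics of Language*.

Phillip Burness and Kevin McMullin. 2021a. More efficiently identifying the tiers of strictly 2-local tier-based functions. In *Proceedings of the 17th Meeting on the Mathematics of Language*.

Phillip Burness and Kevin McMullin. 2021b. Learning multiple independent tier-based processes. In *Proceedings of the Fifteenth International Conference on Grammatical Inference*, PMLR 153:66–80.

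Sitan Chen, Frederic Koehler, Ankur Moitra, and Morris Yau. 2020. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *Advances in Neural Information Processing Systems*.

Ilias Diakonikolas, Daniel Kane, Pasin Manurangsi, and Lisheng Ren. 2022. Cryptographic hardness of learning halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*.

Christoph Dürr and Peter Høyer. 1996. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

Vitaly Feldman. 2008. Evolvability from learning algorithms. In *Proceedings of STOC*.

Vitaly Feldman, Will Perkins, and Santosh Vempala. 2018. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47(4).

Maria Gouskova and Gillian Gallagher. 2020. Inducing nonlocal constraints from baseline phonotactics. *Natural Language and Linguistic Theory*, 38.

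Bruce Hayes and Zsuzsa Cziráky Londe. 2006. Stochastic phonological knowledge: the case of Hungarian vowel harmony. *Phonology*, 23.

Jeffrey Heinz, Chetan Rawal, and Herbert G. Tanner. 2011. Tier-based strictly local constraints for phonology. In *Proceedings of the 49th Annual Meeting of the Association for Computational Linguistics*.

Michael Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert Schapire, and Linda Sellie. 1994. On the learnability of discrete distributions. In *Proceedings of STOC*.

Michael Kearns and Robert Schapire. 1994. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48(3).

Adam Klivans and Rocco Servedio. 2006. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7.

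Connor Mayer. 2021. Capturing gradience in long-distance phonology using probabilistic tier-based strictly local grammars. In *Proceedings of the Society for Computation in Linguistics*.

Ronald Rivest. 1987. Learning decision lists. *Machine Learning*, 2(3).

Adi Shamir. 1979. How to share a secret. *Communications of the ACM*, 22(11).

Robert Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.

Jesse Zymet. 2015. Distance-based decay in long-distance phonological processes. In *Proceedings of the 32nd West Coast Conference on Formal Linguistics*.
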